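# THE RANGE OF A MONOTONE OPERATOR AND THE EXISTENCE OF ZEROS IN COMPLETE CAT(0) METRIC SPACES

Claude

*Autonomous unpublished manuscript*

**Abstract**

We develop a range theory for monotone operators on complete CAT(0) spaces that satisfy the range condition or have the form $I-T$ with $T$ nonexpansive. The range of such an operator has a support function on the Tits cone. We prove that this function is convex and that it determines exactly which vectors at infinity are approximate values of the operator. Support functions add under composition of resolvents, and under sums of rectangular operators when the sum satisfies the range condition. These results extend the Minty–Rockafellar convexity theorem and the Brézis–Haraux closure formula. If the space is proper or has finite telescopic dimension, the zero set is nonempty and contains no ray if and only if the support function is positive away from the origin. On a symmetric space of noncompact type, the Tits closure of the range at infinity meets every Weyl chamber in a convex set.

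2020 *Mathematics subject classification*: primary 47H05; secondary 47H09, 47H10, 53C23, 53C35.

*Keywords and phrases*: Hadamard space, monotone operator, range, Tits cone, Busemann function, Brézis–Haraux theorem, Weyl chamber.

## 1. Introduction

Monotone operator theory answers two questions about an inclusion $\xi\in Ax$: whether it has a solution, and how to find one. In a Hilbert space, the answer to the first rests on the shape of the range. Minty [25] proved that, in finite dimensions, the range of a maximal monotone operator lies between a convex set and its closure. Rockafellar [28] proved that its closure is convex in any dimension. Brézis and Haraux [9] computed the range of a sum from the ranges of the summands. These theorems reduce the solvability of a nonlinear equation to a family of linear inequalities.

Khatibzadeh and Ranjbar [21] introduced monotone operators on complete CAT(0) spaces, with values in the dual space of [1], and treated the second question. They proved that the proximal point algorithm $\Delta$-converges, for step sizes bounded away from zero, provided the operator satisfies the range condition and has a zero. Later work has related their theory to vector fields [13] and shown that the range condition does not follow from maximality [12]. In this paper we treat the first question.

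The dual space used in [21] is not linear, so convexity of the range has no immediate meaning. However, this dual pairs naturally with the Tits cone $X_\infty$, the space of velocities of geodesic rays. The range of an operator $A$ therefore has a support function $\sigma_A$ on $X_\infty$. Suppose that $A$ is monotone and satisfies the range condition, or that $A=I-T$ with $T$ nonexpansive. Our main results are as follows.

1. The function $\sigma_A$ is convex. A vector $\xi\in X_\infty$ is an approximate value of $A$ if and only if $\langle\xi,\eta\rangle\le\sigma_A(\eta)$ for all $\eta$. Under the range condition, the rescaled resolvents of $A$ converge to the resolvent of $\partial\sigma_A$. Thus, seen from infinity, every such operator is a subdifferential (Theorems 4.3 and 4.5).
2. Support functions add under composition of resolvents. They also add under sums of rectangular operators, when the sum satisfies the range condition (Theorems 3.4 and 3.6).
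3. If the space is proper or has finite telescopic dimension, then $A^{-1}(\mathbf 0)$ is nonempty and contains no ray if and only if $\sigma_A(\eta)>0$ for all $\eta\ne0$. The same criterion holds for every right-hand side $\xi$, and a weaker condition already gives existence (Theorem 5.1).
4. On a symmetric space of noncompact type, the approximate values form the Tits closure of the set of exact values. This closure meets each Weyl chamber in a convex set. If that set meets the interior of the chamber, its relative interior consists of exact values (Theorems 6.2 and 6.3).

The first two results hold in every complete CAT(0) space. Examples show that the assumptions on the space in the last two, and the restriction to chambers, cannot simply be omitted.

The closest earlier results in nonpositive curvature concern convex functions. Kapovich, Leeb and Millson [19] and Caprace and Lytchak [11] studied their slopes at infinity. Hirai [17] developed convex analysis on the Tits cone. He introduced the inequalities in (1) for the recession function of a convex function and related them to moment polytopes; see also [18]. Result (4) resembles the convexity theorem of Guillemin and Sjamaar [16] for Borel-invariant varieties. All of this work uses a potential, which a monotone operator need not have. For one nonexpansive mapping and $\xi=0$, the criterion in (1) is essentially due to Karlsson and Margulis [20] and Gaubert and Vigeral [15], following Pazy [26]. For Hilbert spaces, the rescaling limit in (1) is studied in [2], and compositions are treated by Bauschke and Moursi [6].

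Section 2 fixes notation. Section 3 introduces support functions and proves the addition formulas. Section 4 deals with convexity and approximate values, and Section 5 with exact solutions. Section 6 treats symmetric spaces and Euclidean buildings.

## 2. Preliminaries

Throughout, $(X,d)$ is a Hadamard space, that is, a complete CAT(0) space. We fix $o\in X$ and write $|x|=d(o,x)$. For $x,y,z\in X$ and $\theta\in[0,1]$,

$$d^2((1-\theta)x\oplus\theta y,z)\le(1-\theta)d^2(x,z)+\theta d^2(y,z)-\theta(1-\theta)d^2(x,y).\tag{2.1}$$

The space is *flat* if equality always holds, and *proper* if closed balls are compact. We use the following standard facts [3, 10].

- The distance between two constant speed geodesics is a convex function.
- The projection $P$ onto a nonempty closed convex set $Y$ satisfies $d^2(x,Px)+d^2(Px,y)\le d^2(x,y)$ for $y\in Y$.
- A chain of nonempty bounded closed convex sets has nonempty intersection.
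- If $T:X\to X$ is nonexpansive and $d(x_n,Tx_n)\to0$ for a bounded sequence $(x_n)$, then the fixed point set $F(T)$ is nonempty.

The quasilinearization of Berg and Nikolaev [8] is

$$\langle\overrightarrow{pq},\overrightarrow{xy}\rangle=\tfrac12\big(d^2(p,y)+d^2(q,x)-d^2(p,x)-d^2(q,y)\big).$$

It is symmetric, respects the rule $\overrightarrow{xy}=\overrightarrow{xz}+\overrightarrow{zy}$, and satisfies the Cauchy–Schwarz inequality $|\langle\overrightarrow{pq},\overrightarrow{xy}\rangle|\le d(p,q)d(x,y)$. The dual space $X^*$ of [1] consists of the classes $x^*=[s\overrightarrow{pq}]$, $s\in\mathbb R$, which act by $\langle x^*,\overrightarrow{xy}\rangle=s\langle\overrightarrow{pq},\overrightarrow{xy}\rangle$. Two classes are equal when they act in the same way, and $\mathbf 0=[\overrightarrow{oo}]$. Linear combinations of elements of $X^*$ act term by term.

An operator $A:X\to2^{X^*}$ has domain $\mathbb D(A)$, range $\mathbb R(A)=\bigcup_xAx$ and graph $\operatorname{gra}(A)$. It is *monotone* if

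$$\langle x^*,\overrightarrow{xy}\rangle+\langle y^*,\overrightarrow{yx}\rangle\le0\qquad((x,x^*),(y,y^*)\in\operatorname{gra}(A)).$$

Its resolvent is $J_\lambda x=\{z:[\lambda^{-1}\overrightarrow{zx}]\in Az\}$. The *range condition* says that $J_\lambda x\neq\emptyset$ for all $x\in X$ and $\lambda>0$. For a monotone operator satisfying this condition, $J_\lambda$ is a nonexpansive self-mapping of $X$ and $F(J_\lambda)=A^{-1}(\mathbf 0)$ [21, Theorem 3.9].

There are two basic examples. If $f:X\to(-\infty,+\infty]$ is proper, convex and lower semicontinuous, then

$$\partial f(x)=\{x^*:f(y)-f(x)\ge\langle x^*,\overrightarrow{xy}\rangle\text{ for all }y\}$$

is monotone and satisfies the range condition. Its resolvent $p=J^f_\lambda x$ is the minimizer of $f+\frac1{2\lambda}d^2(x,\cdot)$ [21, Section 5], and

$$f(y)+\frac{d^2(x,y)}{2\lambda}\ge f(p)+\frac{d^2(x,p)}{2\lambda}+\frac{d^2(p,y)}{2\lambda}\qquad(y\in X).\tag{2.2}$$

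If $T:X\to X$ is nonexpansive, then the operator $I-T:x\mapsto[\overrightarrow{(Tx)x}]$ is monotone, but it need not satisfy the range condition [21, Lemma 6.1 and Proposition 6.4].

The *Tits cone* $X_\infty$ is the set of geodesic rays of constant speed, including speed zero, where rays at bounded distance are identified. Each $\xi\in X_\infty$ has a unique representative starting at a given point $x$. We denote it by $t\mapsto x+t\xi$ and its speed by $|\xi|$. Put

$$d_\infty(\xi,\eta)=\lim_{t\to\infty}\frac{d(o+t\xi,o+t\eta)}t,\qquad\langle\xi,\eta\rangle=\tfrac12\big(|\xi|^2+|\eta|^2-d_\infty^2(\xi,\eta)\big).$$

Then $(X_\infty,d_\infty)$ is a Hadamard space. It is the Euclidean cone over the boundary of $X$ with the angular metric [10, Chapter II.9], and $\langle\xi,\eta\rangle=|\xi||\eta|\cos\angle(\xi,\eta)$. Topological terms for $X_\infty$ refer to $d_\infty$.

By (2.1), the function $t\mapsto d^2(y,o+t\eta)-t^2|\eta|^2$ is convex. We define

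$$b_\eta(y)=\lim_{t\to\infty}\frac{d^2(y,o+t\eta)-t^2|\eta|^2}{2t}.$$

This is $|\eta|$ times the usual Busemann function. It is convex and $|\eta|$-Lipschitz, and $b_\eta(o)=0$. A change of base point changes it by a constant.

**Lemma 2.1.** *Let $x,y\in X$, $\xi,\eta\in X_\infty$ and $t\ge0$. Then:*

(i) $d^2(y,o+t\eta)\le|y|^2+2tb_\eta(y)+t^2|\eta|^2$;

(ii) $\lim_{s\to\infty}b_\eta(x+s\xi)/s=-\langle\xi,\eta\rangle$;

(iii) $b_\eta(x+t\xi)\le b_\eta(x)-t\langle\xi,\eta\rangle$, *with equality if* $\xi=\eta$;

(iv) $J_1^{b_\xi}x=x+\xi$.

*Proof.* The difference quotients of a convex function on $[0,\infty)$ do not exceed its slope at infinity. This gives (i).

For (ii), we may take $x=o$ and $\xi,\eta\ne0$. The comparison angle $\alpha(s,t)$ at $o$ between $o+s\xi$ and $o+t\eta$ is nondecreasing in each variable, and $b_\eta(o+s\xi)/s=-|\xi||\eta|\lim_t\cos\alpha(s,t)$. By monotonicity, the iterated limit of $\alpha$ equals its diagonal limit, which is $\angle(\xi,\eta)$.

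The inequality in (iii) follows from (ii) and convexity. The Lipschitz bound gives equality when $\xi=\eta$. Finally, $b_\xi(y)+\frac12d^2(x,y)\ge b_\xi(x)-\frac12|\xi|^2$, with equality at $y=x+\xi$. This proves (iv). □

A family $(y_t)$, indexed by positive reals or integers, has *drift* $\eta\in X_\infty$ if $d(y_t,o+t\eta)/t\to0$ as $t\to\infty$. In this case $|y_t|/t\to|\eta|$, and $b_\zeta(y_t)/t\to-\langle\zeta,\eta\rangle$ for every $\zeta$.

**Lemma 2.2.** (i) *If $\limsup|y_t|/t\le|\eta|$ and $\limsup b_\eta(y_t)/t\le-|\eta|^2$, then $(y_t)$ has drift $\eta$.*

(ii) *Suppose that $d(y_s,(1-\frac st)o\oplus\frac sty_t)\le s\,\varepsilon(s)$ whenever $s<t$, where $\varepsilon(s)\to0$ as $s\to\infty$. Then $(y_t)$ has a drift.*

*Proof.* Part (i) follows from Lemma 2.1(i). For (ii), let $\gamma_t:[0,t]\to X$ be the constant speed geodesic from $o$ to $y_t$. Convexity of the distance gives $d(\gamma_s(r),\gamma_t(r))\le r\varepsilon(s)$ for $r\le s<t$. Hence $\gamma_t$ converges pointwise to a constant speed ray $\gamma$, and $d(y_s,\gamma(s))\le s\varepsilon(s)$. □

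## 3. Support functions

For $x^*=[s\overrightarrow{pq}]\in X^*$ and $\eta\in X_\infty$, set

$$\langle x^*,\eta\rangle:=\lim_{t\to\infty}\frac1t\big\langle x^*,\overrightarrow{o(o+t\eta)}\big\rangle=s\big(b_\eta(p)-b_\eta(q)\big).$$

This number does not depend on $o$. By the Cauchy–Schwarz inequality, it is a Lipschitz function of $\eta$. For the same reason, $t^{-1}\langle x^*,\overrightarrow{zy_t}\rangle\to\langle x^*,\eta\rangle$ whenever $z\in X$ and $(y_t)$ has drift $\eta$.

**Definition 3.1.** The *support function* of an operator $A$ with nonempty graph is

$$\sigma_A:X_\infty\to(-\infty,+\infty],\qquad\sigma_A(\eta)=\sup_{x^*\in\mathbb R(A)}\langle x^*,\eta\rangle.$$

It is lower semicontinuous and positively homogeneous, and $\sigma_A(0)=0$. The definition gives

$$\sigma_{I-T}(\eta)=\sup_{x\in X}\big(b_\eta(Tx)-b_\eta(x)\big),\qquad b_\eta(J_\lambda x)\le b_\eta(x)+\lambda\sigma_A(\eta).\tag{3.1}$$

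In the estimates below, $C$ denotes constants that may depend on the fixed data, but not on the moving point $u$ or on $t$.

**Lemma 3.2.** (i) *Let $T:X\to X$ be nonexpansive and let $x^*\in\mathbb R(I-T)$. Then, for all $u\in X$,*

$$|Tu|^2-|u|^2+2\langle x^*,\overrightarrow{ou}\rangle\le C(1+d(u,Tu)).$$

(ii) *Let $A$ be monotone and satisfy the range condition, and let $x^*\in\mathbb R(A)$ and $\lambda>0$. Then, for all $u\in X$,*

$$|J_\lambda u|^2-|u|^2+d^2(u,J_\lambda u)+2\lambda\langle x^*,\overrightarrow{ou}\rangle\le C(1+d(u,J_\lambda u)).$$

(iii) *If $u=o+t\eta$ and $b_\eta(v)\le b_\eta(u)+c$, then $d^2(u,v)\le|v|^2-|u|^2+2tc$.*

*Proof.* (i) Write $x^*=[\overrightarrow{(Tx)x}]$. Expanding the inequality $d^2(Tu,Tx)\le d^2(u,x)$ about $o$ gives

$$\begin{aligned}|Tu|^2-|u|^2&\le|x|^2-|Tx|^2+2\langle\overrightarrow{o(Tx)},\overrightarrow{o(Tu)}\rangle-2\langle\overrightarrow{ox},\overrightarrow{ou}\rangle\\&\le|x|^2+2|Tx|\,d(u,Tu)-2\langle x^*,\overrightarrow{ou}\rangle.\end{aligned}$$

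(ii) Let $x^*\in Ax$ and $v=J_\lambda u$. By monotonicity,

$$\begin{aligned}|v|^2-|u|^2+d^2(u,v)=2\langle\overrightarrow{vu},\overrightarrow{vo}\rangle&\le2\langle\overrightarrow{vu},\overrightarrow{vx}\rangle+2|x|\,d(u,v)\\&\le-2\lambda\langle x^*,\overrightarrow{xv}\rangle+2|x|\,d(u,v).\end{aligned}$$

Now write $\overrightarrow{xv}=\overrightarrow{xo}+\overrightarrow{ou}+\overrightarrow{uv}$ and apply the Cauchy–Schwarz inequality to the first and last terms.

(iii) Apply Lemma 2.1(i) with $y=v$, noting that $b_\eta(u)=-t|\eta|^2$. □

For a subdifferential, the support function is the slope at infinity.

**Proposition 3.3.** *Let $f$ be proper, convex and lower semicontinuous, and let $f(x)<\infty$. Then*

$$\sigma_{\partial f}(\eta)=\lim_{t\to\infty}\frac{f(x+t\eta)}t.$$

*In particular, $\sigma_{\partial b_\xi}=-\langle\xi,\cdot\rangle$.*

*Proof.* We may assume that $x=o$. The subgradient inequality gives $\liminf f(o+t\eta)/t\ge\langle y^*,\eta\rangle$ for every $y^*\in\mathbb R(\partial f)$.

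Conversely, suppose that $c=\sigma_{\partial f}(\eta)<\infty$. Put $u=o+t\eta$ and $v=J^f_\lambda u$. By (2.2), (3.1) and Lemma 3.2(iii),

$$f(v)+\frac{d^2(u,v)}{2\lambda}\le f(o)+\frac{|u|^2-|v|^2}{2\lambda}\le f(o)+tc.$$

Any subgradient provides a Lipschitz minorant of $f$, so $v\to u$ as $\lambda\to0$. Lower semicontinuity gives $f(u)\le f(o)+tc$. The last assertion follows from Lemma 2.1(ii). □

The following addition formula is the main tool of the paper.

**Theorem 3.4.** *Let $A_1,\dots,A_m$ be monotone operators satisfying the range condition, and let $J^{(i)}$ be the resolvent of $A_i$ of order $\lambda_i>0$. Let $T:X\to X$ be nonexpansive and put $S=TJ^{(m)}\cdots J^{(1)}$. Then*

$$\sigma_{I-S}=\sigma_{I-T}+\sum_{i=1}^m\lambda_i\sigma_{A_i}.$$

*In particular, $\sigma_{I-J_\lambda}=\lambda\sigma_A$ for every monotone operator $A$ satisfying the range condition.*

*Proof.* The inequality $\le$ follows from (3.1). For the converse, suppose that $c=\sigma_{I-S}(\eta)<\infty$. Fix $x^*\in\mathbb R(I-T)$ and $x_i^*\in\mathbb R(A_i)$, and put $w^*=x^*+\sum_i\lambda_ix_i^*$. Set

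$$u_0=o+t\eta,\quad u_i=J^{(i)}u_{i-1},\quad v=Tu_m,\quad D=d(u_0,v)+\sum_{i=1}^md(u_{i-1},u_i).$$

All distances between these points are at most $D$. Apply Lemma 3.2(ii) at $u_0,\dots,u_{m-1}$ and Lemma 3.2(i) at $u_m$, and add. Replacing each $\overrightarrow{ou_i}$ by $\overrightarrow{ou_0}$ causes an error of at most $CD$. Hence

$$|v|^2-|u_0|^2+\sum_{i=1}^md^2(u_{i-1},u_i)+2\langle w^*,\overrightarrow{ou_0}\rangle\le C(1+D).$$

Since $v=Su_0$, Lemma 3.2(iii) gives $|v|^2-|u_0|^2\ge d^2(u_0,v)-2tc$. Therefore

$$2\langle w^*,\overrightarrow{ou_0}\rangle\le2tc+C(1+D)-\frac{D^2}{m+1}.$$

The sum of the last two terms is bounded above independently of $D$. Dividing by $2t$ and letting $t\to\infty$, we obtain $\langle w^*,\eta\rangle\le c$. It remains to take the supremum over $x^*$ and the $x_i^*$. □

Two arbitrary nonexpansive factors cannot be allowed, as a rotation of the plane and its inverse show.

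We turn to sums. Since $X^*$ is not closed under addition, we describe a sum by an inequality.

**Definition 3.5.** A monotone operator $B$ is *rectangular* if

$$\sup_{(x,x^*)\in\operatorname{gra}(B)}\langle x^*-y^*,\overrightarrow{xz}\rangle<\infty\qquad(z\in\mathbb D(B),\ y^*\in\mathbb R(B)).$$

An operator $A$ is *dominated by the sum* of $A_1,\dots,A_m$ if, for all $(x,x^*)\in\operatorname{gra}(A)$ and $\varepsilon>0$, there are $x_i^*\in A_ix$ such that

$$\langle x^*,\overrightarrow{xz}\rangle\le\sum_{i=1}^m\langle x_i^*,\overrightarrow{xz}\rangle+\varepsilon(1+d(x,z))\qquad(z\in X).\tag{3.2}$$

Rectangularity is the condition of Brézis and Haraux [9]. Subdifferentials satisfy it: if $y^*\in\partial f(y)$, the supremum is at most $f(z)-f(y)+\langle y^*,\overrightarrow{zy}\rangle$. So do monotone operators with bounded range, as one sees by writing $\overrightarrow{xz}=\overrightarrow{xy}+\overrightarrow{yz}$ with $y^*\in By$.

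**Theorem 3.6.** *Let $A$ be a monotone operator satisfying the range condition. If $A$ is dominated by the sum of rectangular operators $A_1,\dots,A_m$, then $\sigma_A=\sigma_{A_1}+\dots+\sigma_{A_m}$.*

*Proof.* Put $z=o+t\eta$ in (3.2), divide by $t$, and let $t\to\infty$ and then $\varepsilon\to0$. This gives $\le$.

For the converse, take $o\in\mathbb D(A)$, so that $o\in\mathbb D(A_i)$ for every $i$. Suppose that $c=\sigma_A(\eta)<\infty$, and fix $y_i^*\in\mathbb R(A_i)$. Let $u=o+t\eta$ and $v=J_1u$. Apply (3.2) to $[\overrightarrow{vu}]\in Av$ with $z=o$ and $\varepsilon=(1+|v|)^{-1}$. By Lemma 3.2(iii) and rectangularity,

$$d^2(u,v)-tc\le\langle\overrightarrow{vu},\overrightarrow{vo}\rangle\le\sum_i\langle y_i^*,\overrightarrow{vo}\rangle+C\le-\sum_i\langle y_i^*,\overrightarrow{ou}\rangle+C(1+d(u,v)).$$

Thus $\sum_i\langle y_i^*,\overrightarrow{ou}\rangle\le tc+C$, and so $\sum_i\langle y_i^*,\eta\rangle\le c$. □

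**Remark 3.7.** A continuous monotone vector field $V$ on a Hadamard manifold defines the operator

$$A_Vx=\big\{[\lambda^{-1}\overrightarrow{xq}]:\lambda>0,\ q=\exp_x(\lambda V(x))\big\}.$$

For small $\lambda$ and all $z$,

$$0\le\langle V(x),\exp_x^{-1}z\rangle-\lambda^{-1}\langle\overrightarrow{xq},\overrightarrow{xz}\rangle\le C_x\lambda(1+d(x,z)).$$

The first inequality holds for every $\lambda$, by angle comparison. The second holds because the Hessian of $d^2(\cdot,z)$ near $x$ is $O(1+d(x,z))$. Hence $A_V$ is monotone, and $A_{V_1+\dots+V_m}$ is dominated by the sum of the $A_{V_i}$. Also, $A_V$ satisfies the range condition, since the resolvents of $V$ are everywhere defined [23]. Thus Theorem 3.6 covers ordinary sums of such fields whenever the summands are rectangular.

## 4. Convexity and the range at infinity

**Definition 4.1.** An operator $A$ is *admissible*, with associated mapping $T$, in either of two cases:

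(a) $A$ is monotone and satisfies the range condition, and $T=J_1$;

(b) $A=I-T$, where $T:X\to X$ is nonexpansive.

For $\xi\in X_\infty$, put $T_\xi x=T(x+\xi)$ and

$$\mathbb R_\infty(A)=\{\xi:F(T_\xi)\ne\emptyset\},\qquad\delta_A(\xi)=\inf_{x\in X}d(x,T_\xi x).$$

We call $\mathbb R_\infty(A)$ the *range at infinity* and its elements the *exact values* of $A$. If $\delta_A(\xi)=0$, then $\xi$ is an *approximate value*.

In case (a), $x\in F(T_\xi)$ means that $[\overrightarrow{x(x+\xi)}]\in Ax$. In both cases, $F(T_0)=A^{-1}(\mathbf 0)$. For a vector field as in Remark 3.7, $\mathbb R_\infty(A_V)$ consists of the classes of the rays $t\mapsto\exp_x(tV(x))$. In a Hilbert space, $\mathbb R_\infty(A)$ is the usual range and $\delta_A$ is the distance to it.

By Theorem 3.4, Lemma 2.1(iv) and Proposition 3.3, every admissible operator satisfies

$$\sigma_{I-T_\xi}=\sigma_A-\langle\xi,\cdot\rangle\qquad(\xi\in X_\infty).\tag{4.1}$$

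The individual functions $\langle x^*,\cdot\rangle$ need not be convex, even when $X$ is a tree. Convexity of their supremum comes from the following lemma, which turns an inequality for a convex function into one for a Busemann function.

**Lemma 4.2.** *Let $f$ be proper, convex and lower semicontinuous, with $f(o)<\infty$. Then $p_t=J^f_to$ has a drift $\mu$. If $T:X\to X$ is nonexpansive and $f\circ T\le f+c$ for some $c\in\mathbb R$, then $\sigma_{I-T}(\mu)\le c$.*

*Proof.* Put

$$m(t)=\frac{f(p_t)-f(o)}t+\frac{|p_t|^2}{2t^2}\le0.$$

For $s<t$, let $q=(1-\frac st)o\oplus\frac stp_t$. Convexity of $f$ and (2.2) give

$$m(t)\ge\frac{f(q)-f(o)}s+\frac{|q|^2}{2s^2}\ge m(s)+\frac{d^2(p_s,q)}{2s^2}.$$

So $m$ increases to a finite limit, and Lemma 2.2(ii) provides the drift $\mu$.

Taking $y=Tp_t$ in (2.2), we get $|Tp_t|^2-|p_t|^2\ge d^2(p_t,Tp_t)-2tc$. For $x^*\in\mathbb R(I-T)$, Lemma 3.2(i) now gives

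$$2\langle x^*,\overrightarrow{op_t}\rangle\le2tc+C(1+d(p_t,Tp_t))-d^2(p_t,Tp_t)\le2tc+C.$$

Hence $\langle x^*,\mu\rangle\le c$. □

**Theorem 4.3.** *The support function of an admissible operator is convex on $X_\infty$.*

*Proof.* By (4.1), $\sigma_A=\sigma_{I-T}$. Let $\sigma_A(\eta)$ and $\sigma_A(\zeta)$ be finite and let $0<\theta<1$. Put

$$f=(1-\theta)b_\eta+\theta b_\zeta,\qquad c=(1-\theta)\sigma_A(\eta)+\theta\sigma_A(\zeta).$$

Then $f\circ T\le f+c$. By Lemma 4.2, the drift $\mu$ of $p_t=J_t^fo$ satisfies $\sigma_A(\mu)\le c$.

It remains to identify $\mu$. Compare the values of $f+|\cdot|^2/(2t)$ at $p_t$ and at $o+t\xi$, divide by $t$, and let $t\to\infty$. This shows that $\mu$ minimizes

$$\xi\mapsto\tfrac12|\xi|^2-(1-\theta)\langle\eta,\xi\rangle-\theta\langle\zeta,\xi\rangle.$$

Up to a constant, this function is $\frac12\big((1-\theta)d_\infty^2(\xi,\eta)+\theta d_\infty^2(\xi,\zeta)\big)$. Therefore $\mu=(1-\theta)\eta\oplus\theta\zeta$. □

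The next lemma is, in substance, known from [15, 20]. We include a proof because the approximating curve is needed again in Section 5.

**Lemma 4.4.** *Let $S:X\to X$ be nonexpansive and put $\tau=\inf_xd(x,Sx)$. For $t>0$, let $y_t$ be the unique solution of*

$$y_t=\tfrac1{1+t}o\oplus\tfrac t{1+t}Sy_t.$$

*Then $d(y_t,Sy_t)\to\tau$, and $(y_t)$ has a drift $\eta$ with $|\eta|=\tau$ and $\sigma_{I-S}(\eta)=-\tau^2$. Moreover,*

$$\tau=\max_{|\zeta|\le1}\big(-\sigma_{I-S}(\zeta)\big).$$

*The vector $\eta$ is the unique minimizer of $\sigma_{I-S}+\frac12|\cdot|^2$, and every orbit $(S^nx)$ has drift $\eta$.*

*Proof.* By the contraction principle, the equation $y=\frac1{1+t}u\oplus\frac t{1+t}Sy$ has a unique solution $R_tu$ (compare [21, Lemma 6.2]). Convexity of the distance shows that $R_t$ is nonexpansive.

Put $r_t=d(y_t,Sy_t)\ge\tau$. Then $|y_t|=tr_t$ and $|Sy_t|=(1+t)r_t$. For $x^*=[\overrightarrow{(Sx)x}]$, Lemma 3.2(i) gives

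$$r_t^2+\frac1t\langle x^*,\overrightarrow{oy_t}\rangle\le\frac{C(1+r_t)}t.\tag{4.2}$$

By the Cauchy–Schwarz inequality, $\limsup r_t\le d(x,Sx)$ for every $x$. Hence $r_t\to\tau$.

Let $\theta=s/t<1$ and $u=\theta o\oplus(1-\theta)y_t$. The point $y_t$ lies on $[u,Sy_t]$ and $d(u,y_t)=sr_t$. Thus $R_su=y_t$, and $d(y_s,y_t)\le|u|=(1-\theta)|y_t|$. By (2.1),

$$d^2(y_s,(1-\theta)o\oplus\theta y_t)\le(1-\theta)\big(|y_s|^2-\theta^2|y_t|^2\big)\le s^2(r_s^2-\tau^2).$$

Lemma 2.2(ii) gives a drift $\eta$, and $|\eta|=\tau$.

Passing to the limit in (4.2), we get $\sigma_{I-S}(\eta)\le-\tau^2$. On the other hand, (3.1) gives $\sigma_{I-S}(\zeta)\ge-\tau|\zeta|$ for all $\zeta$. These inequalities prove the formula for $\tau$, the value of $\sigma_{I-S}(\eta)$ and the minimizing property. The minimizer is unique by Theorem 4.3.

Finally, $b_\eta(S^nx)\le b_\eta(x)-n\tau^2$. Also $\limsup|S^nx|/n\le\tau$, since $d(S^nx,z)\le d(x,z)+nd(z,Sz)$ for every $z$. Lemma 2.2(i) completes the proof. □

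**Theorem 4.5.** *Let $A$ be an admissible operator on a Hadamard space and let $\xi\in X_\infty$.*

(i) *We have*

$$\delta_A(\xi)=\max_{|\eta|\le1}\big(\langle\xi,\eta\rangle-\sigma_A(\eta)\big).\tag{4.3}$$

*Consequently, the set of approximate values of $A$ is the closed set*

$$K(A)=\{\xi\in X_\infty:\langle\xi,\eta\rangle\le\sigma_A(\eta)\text{ for all }\eta\in X_\infty\}.$$

(ii) *If $A$ satisfies the range condition, then $J_t(o+t\xi)$ has drift*

$$J_1^{\sigma_A}\xi=\operatorname*{Argmin}_{\eta\in X_\infty}\big\{\sigma_A(\eta)+\tfrac12d_\infty^2(\xi,\eta)\big\}.$$

*Proof.* Part (i) follows from (4.1) and Lemma 4.4, applied to $S=T_\xi$.

For (ii), take $T=J_1$. The same two results show that $\eta=J_1^{\sigma_A}\xi$ satisfies

$$|\eta|=\delta_A(\xi),\qquad\sigma_A(\eta)-\langle\xi,\eta\rangle=-|\eta|^2.$$

Put $u_t=o+t\xi$ and $v_t=J_tu_t$. By (3.1) and Lemma 2.1(iii), $b_\eta(v_t)\le-t|\eta|^2$. By Lemma 2.2(i), it suffices to prove that $\limsup|v_t|/t\le d(x,T_\xi x)$ for every $x$. A change of base point moves $v_t$ by a bounded amount, so we may assume that $x=o$.

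Let $z=J_1u_1=T_\xi o$. Monotonicity gives

$$\frac1t\langle\overrightarrow{v_tu_t},\overrightarrow{v_tz}\rangle+\langle\overrightarrow{zu_1},\overrightarrow{zv_t}\rangle\le0.$$

Split each vector at $o$ and use the Cauchy–Schwarz inequality. We obtain

$$\frac{|v_t|^2}t+\Big(\langle\overrightarrow{ou_1},\overrightarrow{ov_t}\rangle-\frac1t\langle\overrightarrow{ou_t},\overrightarrow{ov_t}\rangle\Big)\le|z||v_t|+C\Big(1+\frac{|v_t|}t\Big).$$

For fixed $v$, the function $s\mapsto\langle\overrightarrow{ou_s},\overrightarrow{ov}\rangle$ is concave by (2.1) and vanishes at zero. So the bracket on the left is nonnegative for $t\ge1$. Dividing by $t$ gives $\limsup|v_t|/t\le|z|$, as required. □

In a Hilbert space, the right-hand side of (4.3) is the distance from $\xi$ to the closed convex hull of the range. There, (4.3) says precisely that the closure of the range is convex. Together with Theorem 3.6, it gives the Brézis–Haraux formula $\overline{\mathbb R(A_1+A_2)}=\overline{\mathbb R(A_1)+\mathbb R(A_2)}$ for rectangular operators with maximal monotone sum.

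We also obtain the asymptotic velocity of the cyclic proximal point algorithm.

**Corollary 4.6.** *With the notation of Theorem 3.4, let $S=J^{(m)}\cdots J^{(1)}$. Every orbit of $S$ has drift*

$$\eta=\operatorname*{Argmin}_{\zeta\in X_\infty}\Big\{\sum_{i=1}^m\lambda_i\sigma_{A_i}(\zeta)+\tfrac12|\zeta|^2\Big\},$$

*which does not depend on the order of the factors. Moreover,*

$$\inf_xd(x,Sx)=|\eta|\le\sum_{i=1}^m\lambda_i\delta_{A_i}(0).$$

*Proof.* Combine Theorem 3.4 with Lemma 4.4. The inequality follows from $\sigma_{A_i}\ge-\delta_{A_i}(0)|\cdot|$. □

In particular, a composition of projections onto closed convex sets has zero minimal displacement, as Bauschke [5] proved in Hilbert spaces. The stronger property of asymptotic regularity can fail in Hadamard spaces [24].

## 5. Existence of zeros

A Hadamard space has *finite telescopic dimension* if the geometric dimensions of its asymptotic cones are bounded [11]. This class contains all finite-dimensional Hadamard spaces, including complete Euclidean buildings, and all Gromov hyperbolic Hadamard spaces. Local compactness is not required.

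By [11, Theorem 1.3], such a space has a constant $\kappa<1/\sqrt2$ for which every bounded set of sufficiently large diameter $D$ lies in a ball of radius $\kappa D$. Hence there is $R>1$ such that

$$\text{every set of diameter at most }\sqrt2R+1\text{ lies in a closed ball of radius }R-1.\tag{5.1}$$

By projection, the center can be chosen in any closed convex set containing the given set.

**Theorem 5.1.** *Let $X$ be proper or of finite telescopic dimension. Let $A$ be admissible, let $\xi\in X_\infty$, and put*

$$N=\{\eta\in X_\infty:\sigma_A(\eta)\le\langle\xi,\eta\rangle\}.$$

(i) *If, for every nonzero $\eta\in N$, there is $\zeta\in N$ with $\langle\eta,\zeta\rangle<0$, then $\xi\in\mathbb R_\infty(A)$.*

(ii) *The solution set $F(T_\xi)$ is nonempty and contains no nonconstant geodesic ray if and only if $N=\{0\}$.*

*In particular, $A^{-1}(\mathbf 0)$ is nonempty and contains no nonconstant ray if and only if $\sigma_A(\eta)>0$ for every $\eta\ne0$.*

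*Proof.* Put $S=T_\xi$. By (4.1), $N=\{\sigma_{I-S}\le0\}$.

(i) Suppose that $S$ has no fixed point. The set

$$Y=\{x\in X:b_\zeta(x)\le0\text{ for all }\zeta\in N\}$$

is closed, convex and $S$-invariant, and contains $o$. We shall find a nonzero $\eta\in N$ that is the drift of a family in $Y$. Such an $\eta$ satisfies $\langle\eta,\zeta\rangle\ge0$ for every $\zeta\in N$, contrary to the hypothesis.

The points $y_t$ of Lemma 4.4 lie in every closed convex invariant set containing the base point, because the contraction defining them preserves that set. If $\tau>0$, their drift has the required properties.

Assume from now on that $\tau=0$. Then $d(y_n,Sy_n)\to0$, and $|y_n|\to\infty$ because $F(S)=\emptyset$. Also,

$$d(Sx,y_n)\le d(x,y_n)+d(y_n,Sy_n)\qquad(x\in X).\tag{5.2}$$

If $X$ is proper, we use the classical argument of Wolff and Beardon [7]. Along a subsequence, the segments $[o,y_n]$ converge to a unit speed ray $o+t\eta$ in $Y$, and $d(\cdot,y_n)-|y_n|\to b_\eta$. By (5.2), $b_\eta\circ S\le b_\eta$. Thus $\eta\in N$, as required.

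Now assume (5.1). Let $\mathcal Y$ be the family of nonempty closed convex $S$-invariant subsets of $Y$.

*Step 1: $\mathcal Y$ has no minimal element.* Suppose that $Y'$ is minimal. Choose $p\in Y'$ and, in this step, construct $y_n\in Y'$ with base point $p$. Then $L_n=d(p,y_n)\to\infty$.

Any limit $g$ of the functions $d(\cdot,y_n)-L_n$ along a free ultrafilter is convex and 1-Lipschitz. By (5.2), $g\circ S\le g$, so its sublevel sets are invariant. Minimality forces $g$ to be constant on $Y'$, and the constant is $g(p)=0$. Since the ultrafilter was arbitrary,

$$d(x,y_n)-L_n\to0\qquad(x\in Y').$$

For large $n$, let $z_n\in[p,y_n]$ be at distance $R$ from $p$. The triangle inequality and (2.1) give

$$d(x,z_n)\ge R+d(x,y_n)-L_n,\qquad d^2(x,z_n)\le d^2(x,p)+R^2+\frac R{L_n}\big(d^2(x,y_n)-L_n^2\big).$$

Hence, for every $x\in Y'$,

$$\liminf_nd(x,z_n)\ge R,\qquad\limsup_nd^2(x,z_n)\le d^2(x,p)+R^2.$$

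Using the second inequality with $x=z_k$, we can select inductively a subsequence of diameter at most $\sqrt2R+1$. By (5.1), it lies in a ball of radius $R-1$ centered in $Y'$. This contradicts the first inequality.

*Step 2: a convex function that decreases linearly.* This step follows an argument of Caprace and Lytchak [11]. By Step 1 and Zorn's lemma, $\mathcal Y$ contains a chain with empty intersection. The distances from $o$ to its members are unbounded, since otherwise their intersections with a fixed ball would have a common point. So there are $Y_1\supset Y_2\supset\cdots$ in $\mathcal Y$ with $d(o,Y_n)\to\infty$.

Let $h$ be the limit of $d(\cdot,Y_n)-d(o,Y_n)$ along a free ultrafilter. Then $h$ is convex and 1-Lipschitz, $h(o)=0$ and $h\circ S\le h$.

Fix $x\in Y$ and let $q_n$ be its projection onto $Y_n$. For large $n$, let $z_n\in[x,q_n]$ be at distance $R$ from $x$. If $k>n$, then $q_k\in Y_n$, so

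$$d^2(q_n,q_k)\le d^2(x,q_k)-d^2(x,q_n).$$

The comparison angle at $x$ is therefore at most $\pi/2$, and $d(z_n,z_k)\le\sqrt2R$. By (5.1), there is $x'\in Y$ within distance $R-1$ of all these $z_n$. Then $d(x,x')\le2R$ and $d(x',Y_n)\le d(x,Y_n)-1$. Thus $h(x')\le h(x)-1$.

Iterating from $o$, we obtain points $x_k\in Y$ with $|x_k|\le2Rk$ and $h(x_k)\le-k$.

*Step 3: the vector $\eta$.* Let $f=h$ on $Y$ and $f=+\infty$ elsewhere. Then $f\circ S\le f$. By Lemma 4.2, the points $p_t=J^f_to\in Y$ have a drift $\eta\in N$. For $t=4R^2k$,

$$-|p_t|\le h(p_t)\le h(x_k)+\frac{|x_k|^2}{2t}\le-\frac k2.$$

Hence $|\eta|\ge1/(8R^2)>0$. This completes the proof of (i).

(ii) If $N=\{0\}$, then $F(S)\ne\emptyset$ by (i). It remains to show that, for $o\in F(S)$, the ray $o+t\eta$ lies in $F(S)$ exactly when $\eta\in N$.

If the ray is fixed, then $d(Sx,o+t\eta)\le d(x,o+t\eta)$ for all $x$ and $t$. Hence $b_\eta\circ S\le b_\eta$. Conversely, let $\eta\in N$ and $u=o+t\eta$. Lemma 3.2(iii) gives $d^2(u,Su)\le|Su|^2-|u|^2\le0$. □

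**Remark 5.2.** In $\mathbb R^n$, the condition in (i) says that $N$ is a linear subspace, or equivalently that $\xi$ lies in the relative interior of $K(A)$. So (i) contains Minty's theorem [25]. Some assumption on $X$ is necessary. The operator $(x_n)\mapsto(x_n/n)$ on $\ell^2$ has $\sigma_A(\eta)=+\infty$ for all $\eta\neq0$, but it is not surjective.

**Corollary 5.3.** *Let $X$ be proper or of finite telescopic dimension.*

(i) *In Theorem 3.6, suppose that $\sum_i\sigma_{A_i}(\eta)>0$ for all $\eta\ne0$. Then $A$ has a zero, and the proximal point algorithm for $A$, with step sizes bounded away from zero, $\Delta$-converges to a zero.*

(ii) *In Corollary 4.6, $F(S)$ is nonempty and contains no nonconstant ray if and only if $\sum_i\lambda_i\sigma_{A_i}(\eta)>0$ for all $\eta\ne0$.*

(iii) *If $X$ contains no nonconstant geodesic ray, then every nonexpansive self-mapping of $X$ has a fixed point.*

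*Proof.* Parts (i) and (ii) follow from Theorem 5.1 and the addition formulas. The convergence assertion is then [21, Theorem 4.3]. In (iii), $X_\infty=\{0\}$. □

For spaces of curvature bounded above by a negative constant, part (iii) is due to Piątek [27].

## 6. The case of symmetric spaces and buildings

The functions $\langle\cdot,\eta\rangle$ are concave on $X_\infty$, so the inequalities defining $K(A)$ need not define a convex set. We now identify the pieces of $X_\infty$ on which Minty's theorem holds in its original form. A dot denotes the scalar product of $\mathbb R^r$, and $\operatorname{ri}$ denotes relative interior.

**Definition 6.1.** Let $W\subset X_\infty$ be identified, by an isometry preserving $0$, with a closed convex cone with nonempty interior in $\mathbb R^r$. We call $W$ a *Weyl cone* if:

(W1) there is $\beta:X\to\mathbb R^r$ such that $b_\xi(x)=-\xi\cdot\beta(x)$ for all $\xi\in W$ and $x\in X$;

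(W2) no nonzero $\eta\in X_\infty$ satisfies $\langle\xi,\eta\rangle=0$ for all $\xi\in W$.

If $X=\mathbb R^n$, the whole of $X_\infty$ is a Weyl cone. In a symmetric space of noncompact type or a complete Euclidean building, every closed Weyl chamber of $X_\infty$ is a Weyl cone (see [14, 22] for the geometry). Here $\beta$ is the Iwasawa projection, or the retraction onto an apartment centered at the chamber. Condition (W2) holds because the chamber and $\eta$ lie in a common apartment.

**Theorem 6.2.** *Let $X$ be proper or of finite telescopic dimension, let $A$ be admissible, and let $W$ be a Weyl cone. Then $K(A)\cap W$ is closed and convex. If it meets the interior of $W$ in $\mathbb R^r$, then $\mathbb R_\infty(A)\cap W$ is the domain of a maximal monotone operator on $\mathbb R^r$, and*

$$\operatorname{ri}(K(A)\cap W)\subset\mathbb R_\infty(A)\cap W\subset K(A)\cap W.$$

*Proof.* Since $W$ spans $\mathbb R^r$, (W1) and Lemma 2.1(ii) show that $\rho(\eta)=\lim_t\beta(o+t\eta)/t$ exists and that

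$$\langle\xi,\eta\rangle=\xi\cdot\rho(\eta)\qquad(\xi\in W,\ \eta\in X_\infty).$$

Hence $K(A)\cap W$ is cut out of $W$ by linear inequalities. This proves the first assertion. By (W2), $\rho(\eta)\ne0$ for $\eta\ne0$.

Let $\xi_0\in K(A)\cap\operatorname{int}W$. Let $Q\subset W$ be closed and convex with $\xi_0\in\operatorname{int}Q$, and write $N_Q(\xi)$ for its normal cone at $\xi$. We claim that, for every $a\in\mathbb R^r$, there are $\xi\in Q$ and $x\in F(T_\xi)$ such that

$$a-\xi-\beta(x+\xi)\in N_Q(\xi).\tag{6.1}$$

Consider the finite, convex, lower semicontinuous function

$$f(y)=\max_{\xi'\in Q}\big\{b_{\xi'}(y)+\xi'\cdot a-\tfrac12|\xi'|^2\big\}.$$

We first compute its resolvent. Given $x\in X$, let $\xi$ be the Euclidean projection of $\frac12(a-\beta(x))$ onto $Q$, and put $u=x+\xi$. Then

$$a-\beta(x)-2\xi\in N_Q(\xi).$$

By Lemma 2.1(iii), $\xi'\cdot(\beta(x)+\xi-\beta(u))\le0$ for all $\xi'\in W$, with equality at $\xi'=\xi$. Therefore

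$$\beta(x)+\xi-\beta(u)\in N_Q(\xi).$$

Adding the two inclusions gives (6.1), which says that $\xi$ attains the maximum defining $f(u)$. So $f-b_\xi$ is minimal at $u$, and Lemma 2.1(iv) gives $J_1^fx=u$.

By Theorem 3.4 and Proposition 3.3, for $\eta\ne0$,

$$\sigma_{I-TJ_1^f}(\eta)=\sigma_A(\eta)+\sigma_{\partial f}(\eta)\ge\sup_{\xi'\in Q}(\xi_0-\xi')\cdot\rho(\eta)>0.$$

By Theorem 5.1, $TJ_1^f$ has a fixed point $x$. For the corresponding $\xi$, we have $T(x+\xi)=x$. This proves the claim.

Taking for $Q$ small balls about $\xi_0$, we see that $\xi_0$ lies in the closure of $\mathbb R_\infty(A)\cap W$. By convexity, such points $\xi_0$ are dense in $K(A)\cap W$. Also $\mathbb R_\infty(A)\subset K(A)$, by Theorem 4.5. Hence

$$\overline{\mathbb R_\infty(A)\cap W}=K(A)\cap W.\tag{6.2}$$

Now take $Q=W$ and define an operator on $\mathbb R^r$ by

$$M\xi=\{\beta(x+\xi):x\in F(T_\xi)\}+N_W(\xi)\qquad(\xi\in W),$$

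with $M\xi=\emptyset$ outside $W$. Its domain is $\mathbb R_\infty(A)\cap W$, and $I+M$ is surjective by (6.1).

To check monotonicity, let $x_i\in F(T_{\xi_i})$ and $u_i=x_i+\xi_i$ for $i=1,2$. Then $Tu_i=x_i$, and $[\overrightarrow{u_ix_i}]\in\partial b_{\xi_i}(u_i)$ by Lemma 2.1(iv). The two subgradient inequalities and the monotonicity of $I-T$ give

$$(\xi_1-\xi_2)\cdot(\beta(u_1)-\beta(u_2))\ge\langle\overrightarrow{x_1u_1}-\overrightarrow{x_2u_2},\overrightarrow{u_2u_1}\rangle\ge0.$$

Since $N_W$ is monotone, so is $M$. Thus $M$ is maximal monotone. By Minty's theorem (see [29, Theorem 12.41]), its domain contains the relative interior of its closure. The conclusion follows from (6.2). □

On a symmetric space, approximate values on the walls of chambers are also limits of exact values.

**Theorem 6.3.** *Let $A$ be an admissible operator on a symmetric space of noncompact type. Then*

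$$\overline{\mathbb R_\infty(A)}=K(A).$$

*In particular, the closure of the range at infinity meets every closed Weyl chamber in a convex set.*

*Proof.* The set $K(A)$ is closed and contains $\mathbb R_\infty(A)$. Conversely, let $\xi_0\in K(A)$, and let $B\subset X_\infty$ be the closed ball of radius $\varepsilon$ about $\xi_0$. Any two points of $X_\infty$ lie in an apartment, and the model apartment has finitely many chambers. So, for small $\varepsilon$, each point of $B$ lies in a closed chamber containing $\xi_0$. We show that $B$ meets $\mathbb R_\infty(A)$.

Let $v_y(\xi)=-\nabla b_\xi(y)$ be the initial velocity of the ray $y+t\xi$, and put $B_y=v_y(B)$. Identify $T_yX$ with the subspace $\mathfrak p$ of the Cartan decomposition at $y$. Two vectors of $\mathfrak p$ commute exactly when they are tangent to a common flat. In that case, their distance in $\mathfrak p$ equals the distance between the corresponding points of $X_\infty$. Moreover, every chamber of $X_\infty$ comes from a flat through $y$. It follows that $B_y$ is the closed ball of radius $\varepsilon$ about $v_y(\xi_0)$ in the linear subspace

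$$\{w\in\mathfrak p:[w,v_y(\xi_0)]=0\}.$$

In particular, $B_y$ is compact and convex.

Let $f=\max_{\xi\in B}b_\xi$. The functions $b_\xi$ and their gradients depend continuously on the parameter $v_o(\xi)$, which ranges over the compact set $B_o$. Hence the Riemannian subdifferential of $f$ at $y$ lies in the convex hull of these gradients, which is $-B_y$. If $u=J_1^fx$, then $\exp_u^{-1}x$ is a subgradient of $f$ at $u$. Thus $x=\exp_u(-v_u(\xi))$ for some $\xi\in B$, that is,

$$J_1^fx=x+\xi\quad\text{for some }\xi\in B.$$

For $\eta\ne0$, choose an apartment containing $\xi_0$ and $\eta$. Its point $\xi_0-\varepsilon\eta/|\eta|$ lies in $B$, so Proposition 3.3 gives

$$\sigma_{\partial f}(\eta)\ge-\langle\xi_0,\eta\rangle+\varepsilon|\eta|.$$

By Theorem 3.4, $\sigma_{I-TJ_1^f}(\eta)\ge\varepsilon|\eta|$. Theorem 5.1 provides a point $x$ with $x=TJ_1^fx=T(x+\xi)$ for some $\xi\in B$. Hence $\xi\in\mathbb R_\infty(A)$.

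The last assertion follows from Theorem 6.2. □

By Remark 3.7, these theorems apply to every continuous monotone vector field on a symmetric space of noncompact type. An example is the sum of a Killing field and the gradient of a smooth convex function. We close by showing the limits of the two results.

**Proposition 6.4.** *Suppose that every geodesic segment of $X$ extends to a line. If $K(\partial b_\zeta)$ is convex in $X_\infty$ for every unit vector $\zeta$, then $X$ is flat.*

*Proof.* By Proposition 3.3, $\xi\in K(\partial b_\zeta)$ means that $\langle\xi,\eta\rangle+\langle\zeta,\eta\rangle\le0$ for all $\eta$. Taking $\eta=\xi$ and $\eta=\zeta$ gives $|\xi|=1$ and $\angle(\xi,\zeta)=\pi$. The converse follows from the triangle inequality for angles. Thus

$$K(\partial b_\zeta)=\{\xi:|\xi|=1,\ \angle(\xi,\zeta)=\pi\}.\tag{6.3}$$

By (2.1), a convex subset of the unit sphere of $X_\infty$ has at most one point. So any two lines with a common endpoint at infinity have the same other endpoint, and are parallel.

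Let $\ell$ be a line with endpoint $\zeta$ and let $z\in X$. The ray $z+t\zeta$ extends to a line, which is parallel to $\ell$. By the flat strip theorem [10, Theorem II.2.13], $z$ and $\ell$ lie in a flat strip. Hence equality holds in (2.1) for all $x,y\in\ell$. □

**Remark 6.5.** The equality in Theorem 6.3 fails on some Hadamard surfaces. Consider the plane with the metric

$$dr^2+G^2d\theta^2,\qquad G=r+\chi(r)+\psi(\theta)\omega(r).$$

Here $\chi$ and $\omega$ are smooth convex functions vanishing on $[0,1]$, with $\chi''>0$ on $(1,\infty)$, $\chi'\to1$ and $\omega'\to\infty$. The function $\psi\ge0$ is smooth on the circle and vanishes exactly on $[0,\pi/2]$.

The curvature $-G_{rr}/G$ is nonpositive, and negative for $r>1$. The Tits metric is the limit of the rescaled intrinsic metrics of large circles [4]. Hence the arc $[0,\pi/2]$ is a component of the Tits boundary, of length $\pi$. Let $\zeta$ and $\xi$ be its endpoints. By (6.3), $\xi$ is an isolated point of $K(\partial b_\zeta)$.

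If $\xi$ were an exact value, then $(x+\xi)+\zeta=x$ for some $x$, and a line would join $\xi$ to $\zeta$. That line would bound a flat half-plane [10, Proposition II.9.21], which is impossible. So $\xi$ is an approximate value that does not lie in the closure of $\mathbb R_\infty(\partial b_\zeta)$.
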